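# Matching Galton–Watson Trees: The Ganassali–Massoulié Conjecture with a Sharp Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much do two independent random trees have in common? A Galton–Watson tree with Poisson($\lambda$) offspring grows at rate $\lambda$, and the largest common rooted subtree of two such trees grows at a *matching rate* $\gamma(\lambda)$. Ganassali and Massoulié (COLT 2020) conjectured that $\gamma(\lambda)<\lambda$ for every $\lambda>1$, and that the same holds for the overlapping trees that arise in graph alignment. They proved this for $\lambda$ close to 1. We prove the full conjecture, and we show that it holds only narrowly: $\lambda-\gamma(\lambda)=\Theta(1/\sqrt{\log\lambda})$ as $\lambda\to\infty$. We also show that overlapping trees have rate exactly $\gamma(\lambda)$, and that trees with correlation $s$ have rate exactly $\max\{\lambda s,\gamma(\lambda)\}$. Our proofs use two ideas with counterparts in graph subsampling under the *Tree Mover's Distance*: the distance is additive along nested subsamples, and computation trees can be summarized by clustering.

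## 1 Introduction

To align two sparse graphs, one must decide which vertices correspond by comparing their tree-like neighborhoods. Ganassali and Massoulié [GM20] proposed to do so with the *matching weight* $W_d$, the largest number of depth-$d$ vertices in a common rooted subtree. In Erdős–Rényi graphs with mean degree $\lambda$ and correlation $s>1/\lambda$, a correct pair has weight $\Omega((\lambda s)^d)$ with positive probability. The method therefore needs the weight of an incorrect pair to grow at a rate below $\lambda$.

An incorrect pair has either independent neighborhoods, with rate $\gamma(\lambda)$, or overlapping neighborhoods whose roots are $\delta\ge1$ apart, with rate $\gamma(\lambda,s,\delta)$.

**Conjecture 1.1** ([GM20, Section 3]). *For all $\lambda>1$, $s<1$ and $\delta\geq 1$, both $\gamma(\lambda)$ and $\gamma(\lambda,s,\delta)$ are strictly less than $\lambda$.*

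A proof faces three obstacles.

**Number of matchings.** For large $\lambda$, a vertex has about $\lambda$ candidate partners, and each has the same degree as it does with probability about $\lambda^{-1/2}$. A direct first-moment count is too weak.

**Accumulation of small losses.** We will see that the best matching loses only a $\Theta(1/(\lambda\sqrt{\log\lambda}))$ fraction per generation. Relative fluctuations of the degrees are much larger, so a loss at one depth might seem recoverable at the next.

**Dependence.** Overlapping trees share vertices, and a matching may exploit this.

This leads to our central question: *how much must a common subtree discard in each generation?*

### 1.1 Our Contributions

**Independent trees.** We prove $\gamma(\lambda)<\lambda$ for all $\lambda>1$ (Theorem 3.1).

**Large degrees.** We prove $\lambda-\gamma(\lambda)=\Theta(1/\sqrt{\log\lambda})$ (Theorem 4.1). In particular, the gap tends to zero. For comparison, pairing children without inspecting their subtrees gives the rate $\lambda-\Theta(\sqrt\lambda)$.

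**Dependent trees.** We determine the rates of overlapping and correlated trees in terms of $\gamma(\lambda)$ (Theorem 5.1). This completes the proof of Conjecture 1.1 and extends the alignment guarantee of [GM20] to every mean degree $\lambda>1$.

**Technical approach.** Jain, Jegelka, Karmarkar, Ruiz and Vitercik [JJK+25, Section 4] showed that the Tree Mover's Distance from a graph to an induced subgraph is a difference of *tree norms*, and that it adds up exactly along nested subgraphs. We view a common subtree as the end of a chain of subsamples, so that all its losses are charged to one fixed budget. For the lower bound on $\gamma$, we cluster under this distance, as they also do [JJK+25, Section 3], and match children cluster by cluster.

### 1.2 Related Work

**Matching rates.** The closest work is [GM20], which proves Conjecture 1.1 for $\lambda$ in some interval $(1,\lambda_0]$ and shows that correlated trees have rate at least $\lambda s$. To our knowledge, these were the best known results. Their proof propagates an exponential tail bound by a union bound over matchings. Our Proposition 3.4 is a multi-generation version of that induction.

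**Graph alignment.** Later work replaced the matching weight by a likelihood ratio [GML21]. At large degree, likelihood ratios and tree counts tolerate correlations down to Otter's threshold [GMS24, MWXY23]. Those results do not determine matching rates, and we do not improve their thresholds.

**Common subtrees of random trees.** Angel et al. [AAB+26] treat critical Galton–Watson trees, and Bäumler et al. [BKL+26] treat uniform attachment trees. Budzinski and Sénizergues [BS23] prove a strict drop in the exponent for maximum agreement subtrees, also by accumulating mismatches over many scales.

**Quantization.** The error of approximating Brownian motion by $N$ codewords has order $(\log N)^{-1/2}$, a rate linked to small-ball probabilities [DFMS03, LP08]. Lemmas 4.2 and 4.3 are discrete analogs, which we prove directly.

## 2 Notation and Background

**Notation.** Trees are rooted and locally finite. A vertex $v$ of a tree $t$ has depth $|v|$, number of children $D_v$, and subtree of descendants $t_v$. The number of depth-$d$ vertices of $t$ is $Z_d(t)$. Unless stated otherwise, $T,T'$ are independent Galton–Watson trees with Poisson($\lambda$) offspring, where $\lambda>1$. We abbreviate $Z_d=Z_d(T)$ and $Z'_d=Z_d(T')$, and similarly for other quantities. The letters $c,C$ denote positive absolute constants that may change from line to line.

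**Definition 2.1** (Matching weight). A *depth-$j$ matching* $\sigma$ of $t,t'$ is a root-preserving isomorphism between two subtrees that contain the roots and have depth at most $j$. Let $\sigma_i$ be its set of matched pairs at depth $i$. Then $W_d(t,t')=\max_\sigma|\sigma_d|$.

Maximizing over depth-$j$ matchings gives the recursion
$$W_{j+d}(t,t')=\max_\sigma\sum_{(u,u')\in\sigma_j}W_d(t_u,t'_{u'}).\tag{1}$$

**Definition 2.2** (Matching rate). Let $\|Y\|_\psi=\inf\{m>0:\mathbb E e^{|Y|/m}\le2\}$. The *matching rate* of a pair of random trees is $\limsup_d\|W_d\|_\psi^{1/d}$. For $T,T'$ we denote it by $\gamma(\lambda)$.

In [GM20], the rate is the infimum of all $\gamma$ for which there are $m,x_0$ with $\mathbb P(W_d\ge mx\gamma^d)\le e^{-(x-x_0)_+}$ for all $x\ge0$ and all large $d$. The two definitions agree, by Markov's inequality and integration of the tail. That paper also considers the typical rate
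$$\tilde\gamma(\lambda)=\inf\{\gamma:\mathbb P(W_d\ge\gamma^d)\to0\}\le\gamma(\lambda).$$

**Definition 2.3** (Tree distance). $\mathrm{TD}_d(t,t')=Z_d(t)+Z_d(t')-2W_d(t,t')$.

By (1) and induction, this is the recursive optimal transport distance of Chuang and Jegelka [CJ22], with unit weights, feature 1 at depth $d$, and feature 0 elsewhere. The corresponding tree norm is $Z_d$.

At depth two there is a closed form. Let $N_x(t)$ count the children of the root that have at least $x$ children. Then
$$W_2(t,t')=\sum_{x\ge1}\min\{N_x(t),N_x(t')\},\qquad \mathrm{TD}_2(t,t')=\sum_{x\ge1}|N_x(t)-N_x(t')|.\tag{2}$$
Indeed, at most $\min\{N_x(t),N_x(t')\}$ matched pairs of children have both degrees at least $x$. Pairing the children in decreasing order of degree attains this for all $x$ at once.

## 3 Independent Trees

Omitted proofs from this section are in Appendix A.1.

**Theorem 3.1.** *For every $\lambda>1$, we have $\gamma(\lambda)<\lambda$.*

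We begin with a telescoping bound, an analog of the additivity lemma of [JJK+25]. Fix a depth-$k$ matching and a *window* of depths $[j,j+m]\subseteq[0,k]$. A vertex of either tree is *dropped* in this window if it has depth $j+m$, is unmatched, and has a matched ancestor at depth $j$. The *loss* of the window is the total number of depth-$k$ descendants of its dropped vertices. A vertex counts as its own descendant.

**Lemma 3.2.** *The losses of windows with disjoint interiors sum to at most $Z_k(t)+Z_k(t')$.*

*Proof.* Let $t^{(j)}$ consist of the matched vertices of $t$ of depth at most $j$, together with all descendants of those at depth $j$. Then $t=t^{(0)}\supseteq\dots\supseteq t^{(k)}$. The identity is an optimal matching of a tree with a subtree, so
$$\mathrm{TD}_k(t^{(j)},t^{(j+m)})=Z_k(t^{(j)})-Z_k(t^{(j+m)}).$$
This is the contribution of $t$ to the loss of $[j,j+m]$. These differences are nonnegative and telescope. The same holds for $t'$. ∎

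To show that most windows have a substantial loss, we limit what the choice of matching can achieve. Let
$$H_j(t)=\sum_{|v|<j}D_v\log(D_v+1).$$

**Lemma 3.3.** *There are at most $e^{H_j(t)+H_j(t')}$ depth-$j$ matchings of $t,t'$. Moreover, let $\mathcal E$ be a set of pairs of trees with $\mathbb P((T,T')\in\mathcal E)\le p\le1$, and let $h,N>0$. The probability that both of the following hold is at most $e^hp^N$:*

- *$H_j+H'_j\le h$;*
- *some matching has at least $N$ pairs $(u,u')\in\sigma_j$ with $(T_u,T'_{u'})\in\mathcal E$.*

*Proof.* Sets of sizes $D\ge D'$ have at most $(D'+1)^D\le(D+1)^D$ partial matchings. Building $\sigma$ one generation at a time gives the first claim.

For the second claim, delete from $\sigma_j$ the pairs whose subtrees are not in $\mathcal E$. What remains is still a depth-$j$ matching. Given both trees up to depth $j$, the subtree pairs of a fixed matching are independent copies of $(T,T')$. A union bound finishes the proof. ∎

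Finally, a constant-factor loss at a single depth suffices, provided it is likely enough. Define
$$F(\theta)=\sup_{j\ge0}\log\mathbb E e^{\theta Z_j/\lambda^j},\qquad \kappa=\frac{\lambda(6+\log\lambda)}{\lambda-1},\qquad A=F(8\kappa)+1.$$
These quantities are finite by Lemma A.1.

**Proposition 3.4.** *If $\lambda^k\ge16$ and $\mathbb P(W_k>\lambda^k/4)\le e^{-F(8A)}$, then $\gamma(\lambda)\le2^{-1/k}\lambda$.*

*Proof sketch of Theorem 3.1.* Two independent trees rarely have the same positive number of surviving vertices at a large depth $m$. By Lemma 3.3, a large matching must use many pairs for which these numbers differ. Hence most windows of length $m$ lose a fixed multiple of $\lambda^k$. For large $k$ this contradicts Lemma 3.2, so Proposition 3.4 applies.

## 4 Large Degrees

Omitted proofs from this section are in Appendix A.2. Throughout, $\lambda$ exceeds a sufficiently large absolute constant.

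**Theorem 4.1.** *There are absolute constants $c,C>0$ such that*
$$\lambda-\frac{C}{\sqrt{\log\lambda}}\le\tilde\gamma(\lambda)\le\gamma(\lambda)\le\lambda-\frac{c}{\sqrt{\log\lambda}}.$$

Both bounds come from the geometry of depth-two trees at distance $\lambda/\sqrt{\log\lambda}$.

### 4.1 Small Tree Distances Are Rare

**Lemma 4.2.** *There is $\tau\ge c\lambda/\sqrt{\log\lambda}$ with $\mathbb P(\mathrm{TD}_2(T,T')\le\tau)\le\lambda^{-624}$.*

The exponent is chosen to outweigh the number of matchings in Lemma 3.3. Applying Lemma 3.2 to windows of length two then gives the following.

**Proposition 4.3.** *There is $k$ with $2\le k\le C\lambda\sqrt{\log\lambda}$ and $\mathbb P(W_k>\lambda^k/4)\le e^{-c\lambda}$.*

### 4.2 Matching by Clustering

For the lower bound, keep only the first $\lfloor2\lambda\rfloor$ children of every vertex. This can only decrease $W_d$. Let $D$ have the truncated offspring law, and put $\mu=\mathbb ED$ and $P_x=\mathbb P(D\ge x)$. The *profile* of a vertex $v$ is the vector $X(v)$ with entries
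$$X_x(v)=N_x(T_v)-D_vP_x.$$
By (2), two vertices of equal degree have depth-two tree distance $\|X(v)-X(v')\|_1$.

**Lemma 4.4.** *The profile $X$ of the root satisfies $\mathbb E\|X\|_1^2\le C\lambda^2$. There is a map $X\mapsto\hat X$ taking at most $\lambda^{1/4}$ values such that $\mathbb E\|X-\hat X\|_1\le C\lambda/\sqrt{\log\lambda}$.*

Define the *type* of $v$ to be $(D_v,\hat X(v))$.

> **Algorithm 1: ClusterMatch.** Match the roots. For each matched pair $(u,u')$:
>
> 1. Pair as many children of $u$ as possible with children of $u'$ of the same type.
> 2. Pair the remaining children in decreasing order of degree until one side is exhausted.
> 3. Recurse on all new pairs.
>
> Ties are broken by birth order.

**Proposition 4.5.** *The output of Algorithm 1 satisfies $\mathbb E|\sigma_d|\ge\frac14(\lambda-C/\sqrt{\log\lambda})^d$ for all $d$.*

We can now prove the theorem.

*Proof of Theorem 4.1.* For large $\lambda$ we have $\kappa\le2\log\lambda$, so Lemma A.1 gives $F(8A)\le C\log\lambda$. Thus the $k$ of Proposition 4.3 satisfies the hypotheses of Proposition 3.4, and
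$$\gamma(\lambda)\le2^{-1/k}\lambda\le\lambda-\frac{\lambda}{2k}\le\lambda-\frac{c}{\sqrt{\log\lambda}}.$$

For the lower bound, fix a large $d$. Match the first $d$ generations optimally, using only those generations, and repeat below each matched pair at depth $d$. The matched pairs at depths $nd$ form a supercritical Galton–Watson process whose offspring law is that of $W_d$. This law has finite variance. Hence $\inf_n W_{nd}/(\mathbb EW_d)^n>0$ with positive probability, and $\tilde\gamma(\lambda)\ge(\mathbb EW_d)^{1/d}$. Apply Proposition 4.5 and let $d\to\infty$. ∎

## 5 Dependent Trees

We now turn to the model $GW(\lambda,s,\delta)$ of [GM20], where $s\in[0,1]$ and $\delta\ge0$. It is built as follows.

- The tree $T$ contains a path $\rho_0,\dots,\rho_\delta$ from its root to the root $\rho_\delta$ of $T'$.
- Each $\rho_i$ with $i<\delta$ has Poisson($\lambda$) further children, in $T$ only.
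- The vertex $\rho_\delta$ is *common*. Independently, each common vertex has Poisson($\lambda s$) common children, Poisson($\lambda(1-s)$) children in $T$ only, and Poisson($\lambda(1-s)$) children in $T'$ only.
- Every other vertex has Poisson($\lambda$) children in its own tree.

Let $\gamma(\lambda,s,\delta)$ be the matching rate of this pair. The case $\delta=0$ is the correlated model.

**Theorem 5.1.** *For all $\lambda>1$ and $s\in[0,1]$,*
$$\gamma(\lambda,s,\delta)=\begin{cases}\gamma(\lambda)&\text{if }\delta\ge1,\\ \max\{\lambda s,\gamma(\lambda)\}&\text{if }\delta=0.\end{cases}$$
*Moreover, for each $\gamma_1>\gamma(\lambda)$, the ratio $\|W_d\|_\psi/\gamma_1^d$ is bounded uniformly in $d$, $s$ and $\delta\ge1$.*

*Proof sketch.* Matched vertices have independent subtrees unless one is an ancestor of the other. For $\delta\ge1$, such pairs form a single path in any matching. For $\delta=0$, they lie in the tree of common vertices. The full proof is in Appendix A.3.

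Theorems 3.1 and 5.1 together prove Conjecture 1.1.

To apply them to alignment, we recall [GM20, Theorems 2.1 and 2.2]. Let $\gamma_0=\max\{\gamma(\lambda),\sup_{\delta\ge1}\gamma(\lambda,s,\delta)\}$, and suppose $\gamma_0<\gamma_1<\lambda s$. Let $d=\lfloor a\log n\rfloor$, where $a>0$ satisfies $a\log(\lambda(2-s))<1/2$ and $a\log\lambda<1/4$. Run their polynomial-time Neighborhood Tree Matching Algorithm, with depth $d$ and parameter $\gamma_1$, on two $s$-correlated $G(n,\lambda/n)$ graphs. Then with high probability it returns $\Omega(n)$ correct pairs and mismatches $o(n)$ vertices.

Since $\gamma_0=\gamma(\lambda)$, our three theorems give the following.

**Corollary 5.2.** *For every $\lambda>1$, the number $s^*(\lambda)=\gamma(\lambda)/\lambda$ is less than 1, and the guarantee above holds for all $s>s^*(\lambda)$. Correlated trees have a larger matching rate than independent trees if and only if $s>s^*(\lambda)$. As $\lambda\to\infty$,*
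$$1-s^*(\lambda)=\Theta\Big(\frac1{\lambda\sqrt{\log\lambda}}\Big).$$

## 6 Discussion

We proved that the matching rate separates sufficiently correlated trees from independent trees at every mean degree above 1. We also found how little noise this separation tolerates at large degree. Unrelated trees match almost perfectly from one generation to the next, because each vertex can choose among polynomially many partners of its own degree.

Two questions remain open. The first is whether $(\lambda-\gamma(\lambda))\sqrt{\log\lambda}$ converges. The second is whether $\tilde\gamma(\lambda)=\gamma(\lambda)$.

## A Omitted Proofs

We use two standard facts about branching processes. First, $\mathbb E(Z_j/\lambda^j)^2\le\lambda/(\lambda-1)$. Second, $Z_j/\lambda^j$ converges almost surely to a limit $\Xi$, which is almost surely positive when $T$ is infinite.

### A.1 Omitted proofs from Section 3

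**Lemma A.1.**

1. *$F(\theta)<\infty$ for all $\theta\ge0$, and $F(\theta)\le2\theta$ for $0\le\theta\le(\lambda-1)/4$.*
2. *If $0\le\theta\le\lambda^j/4$, then $\log\mathbb Ee^{\theta H_j/\lambda^j}\le F(2\kappa\theta)/2$.*

*Proof.* For part 1, fix $j$ and put $z_i=\log\mathbb Ee^{\theta Z_i/\lambda^j}$. Then $z_0=\theta\lambda^{-j}$ and
$$z_{i+1}=\lambda(e^{z_i}-1)\le\lambda z_ie^{z_i}.$$
Thus $z_i\le\theta\lambda^{i-j}\exp(\sum_{l<i}z_l)$. If $\theta\le(\lambda-1)/4$, induction gives $z_i\le2\theta\lambda^{i-j}$ for $i\le j$, since the sum in the exponent is then at most $1/2$. For general $\theta$, choose $r$ with $\theta\lambda^{-r}\le(\lambda-1)/4$. For $j\ge r$ we get $z_{j-r}\le(\lambda-1)/2$, and $r$ further steps of the recursion bound $z_j$ independently of $j$.

For part 2, let $D$ be Poisson($\lambda$). By $(n+1)^n\le e^nn!$ and Cauchy–Schwarz,
$$\mathbb E\Big(\frac{D+1}{\lambda}\Big)^{D/2}\le e^{-\lambda}\sum_{n\ge0}2^{-n/2}\sqrt{\frac{(2e\lambda)^n}{n!}}\le\sqrt2\,e^{(e-1)\lambda}\le e^{3\lambda}.$$
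Set
$$B_j=\log\lambda\sum_{i=1}^jZ_i+6\lambda\sum_{i=0}^{j-1}Z_i.$$
Conditioning generation by generation gives $\mathbb Ee^{(H_j-B_j)/2}\le1$. By Jensen's inequality, $\mathbb Ee^{2\theta(H_j-B_j)/\lambda^j}\le1$. Also, $B_j/\lambda^j$ is a nonnegative combination of the variables $Z_i/\lambda^i$ with total weight at most $\kappa$. By convexity, $\mathbb Ee^{2\theta B_j/\lambda^j}\le e^{F(2\kappa\theta)}$. Cauchy–Schwarz combines the two bounds. ∎

**Proof of Proposition 3.4.** Suppose $\mathbb Ee^{W_d/m}\le e^A$ for some $d,m$. Let $\mathcal F_j$ be generated by both trees up to depth $j$. By (1) and Lemma 3.3,
$$\mathbb E[e^{W_{j+d}/m}\mid\mathcal F_j]\le\sum_\sigma e^{A|\sigma_j|}\le e^{H_j+H'_j+AW_j}.$$
For any $K\ge1$, the conditional Jensen inequality gives
$$\mathbb Ee^{W_{j+d}/(mK)}\le\mathbb Ee^{(H_j+H'_j+AW_j)/K}.\tag{3}$$

Take $j=k$ and $K=\lambda^k/2$. Since $W_k\le Z_k$, the hypothesis and Cauchy–Schwarz yield
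$$\mathbb Ee^{4AW_k/\lambda^k}\le e^A+\mathbb P(W_k>\lambda^k/4)^{1/2}e^{F(8A)/2}\le e^A+1\le e^{A+1}.$$
By Cauchy–Schwarz, independence of $H_k,H'_k$, and Lemma A.1, the right side of (3) is at most
$$\mathbb Ee^{4H_k/\lambda^k}\cdot e^{(A+1)/2}\le e^{(F(8\kappa)+A+1)/2}=e^A.$$
Starting from $W_0=1$, induction shows that $\mathbb Ee^{AW_{nk}/(\lambda^k/2)^n}\le e^A$ for all $n$.

For each $j<k$, the right side of (3) is at most 2 for a large enough constant $K$, by Lemma A.1 and dominated convergence. Hence $\|W_{nk+j}\|_\psi=O((\lambda^k/2)^n)$, which proves the claim. ∎

**Proof of Theorem 3.1.** By Proposition 3.4, it suffices to show that $\mathbb P(W_k>\lambda^k/4)\to0$. Fix $\epsilon>0$. By Markov's inequality, there is $M=M(\lambda,\epsilon)$ such that, for any $j\le k$, each of the following fails with probability at most $\epsilon$:
$$\text{(a) }Z_k+Z'_k\le M\lambda^k,\qquad\text{(b) }H_j+H'_j\le M\lambda^j,\qquad\text{(c) }\sum_{|u|=j}Z_{k-j}(T_u)^2\le M\lambda^{2k-j}.$$
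Put $a=1/(32M)$ and $p=e^{-(M+1)/a}$.

*A rare set of pairs.* Let $h\ge m$ and $\eta>0$. Call a depth-$m$ vertex $v$ of a tree $t$ *alive* if $Z_{h-m}(t_v)\ge1$, and *light* if $1\le Z_{h-m}(t_v)<\eta\lambda^h$. Let $\mathcal E_h$ consist of the pairs of trees in which some vertex is light, or in which both trees have the same positive number of alive vertices.

Let $U_m$ count the depth-$m$ vertices of $T$ with infinite subtrees. Almost sure convergence in each subtree gives
$$\limsup_{h\to\infty}\mathbb P(\mathcal E_h)\le\mathbb P(U_m=U'_m\ge1)+2\lambda^m\,\mathbb P(0<\Xi\le\eta\lambda^m).$$
Given $Z_{m-1}$, the variable $U_m$ is Poisson, so $\mathbb P(U_m=n)\le n^ne^{-n}/n!\le n^{-1/2}$ for $n\ge1$. Also, $U_m$ is a binomial thinning of $Z_m$ with fixed positive probability, and $Z_m$ tends to $0$ or $\infty$. Hence $\mathbb P(1\le U_m\le n)\to0$ for each fixed $n$. Together these facts show that the first term tends to 0 as $m\to\infty$. We can therefore choose $m$, then $\eta$, then $h_0\ge m$, so that $\mathbb P(\mathcal E_h)\le p$ for all $h\ge h_0$.

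*Most windows are good.* Fix an integer $n>2M/(a\eta)$. For large $k$, we can choose $n$ windows $[j,j+m]$ with disjoint interiors, each satisfying $e^{-\lambda^j}\le\epsilon$ and $k-j\ge h_0$. Call a window *good* if (b) and (c) hold and every matching has fewer than $a\lambda^j$ depth-$j$ pairs whose subtrees lie in $\mathcal E_{k-j}$.

By Lemma 3.3, a window is bad with probability at most $2\epsilon+e^{M\lambda^j}p^{a\lambda^j}\le3\epsilon$. So with probability at least $1-7\epsilon$, (a) holds and at least $n/2$ windows are good.

*Good windows have a large loss.* On this event, suppose $W_k>\lambda^k/4$. Take an optimal matching in which every matched vertex has a matched descendant at depth $k$. In a good window, (c) and Cauchy–Schwarz give
$$(\lambda^k/4)^2\le|\sigma_j|\,M\lambda^{2k-j},$$
so $|\sigma_j|\ge2a\lambda^j$. Thus at least $a\lambda^j$ pairs of $\sigma_j$ have subtrees outside $\mathcal E_{k-j}$.

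Consider such a pair. Both subtrees have alive vertices, and their numbers differ. Every matched vertex at depth $j+m$ is alive, so some alive vertex is dropped. It is not light, so it has at least $\eta\lambda^{k-j}$ descendants at depth $k$.

Each good window therefore has loss at least $a\eta\lambda^k$, and the total loss exceeds $M\lambda^k$. This contradicts (a) and Lemma 3.2. Hence $\mathbb P(W_k>\lambda^k/4)\le7\epsilon$ for all large $k$. ∎

### A.2 Omitted proofs from Section 4

**Proof of Lemma 4.2.** Put $S_x=N_x(T)-N_x(T')$, $r=\lceil\log\lambda\rceil$ and $\ell=\lfloor\sqrt\lambda/(r+1)\rfloor$. For $0\le y<\ell$ and $1\le i\le r$, define
$$\xi_{y,i}=S_{\lceil\lambda\rceil+y+(i-1)\ell}-S_{\lceil\lambda\rceil+y+i\ell}.$$
Each $S_x$ occurs at most twice, so (2) gives $2\,\mathrm{TD}_2\ge\sum_{y,i}|\xi_{y,i}|$.

By Poisson thinning, the numbers of children of the roots with each given degree are independent Poisson variables. For degrees in $[\lambda,\lambda+\sqrt\lambda]$, their means are at least $c\sqrt\lambda$. So for fixed $y$ the $\xi_{y,i}$ are independent, and each is a difference of independent Poisson variables of mean at least $c\lambda/r$. Each point probability of $\xi_{y,i}$ is then at most $C\sqrt{r/\lambda}$.

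Let $\theta=Q\sqrt{r/\lambda}$, where $Q$ is a constant to be chosen. For large $\lambda$ we have $\theta\le1$, and so
$$\mathbb Ee^{-\theta|\xi_{y,i}|}\le C\sqrt{r/\lambda}\,(1+2/\theta)\le3C/Q.$$
By convexity,
$$\mathbb Ee^{-2\theta\,\mathrm{TD}_2/\ell}\le\frac1\ell\sum_y\prod_{i=1}^r\mathbb Ee^{-\theta|\xi_{y,i}|}\le(3C/Q)^r.$$
Take $\tau=r\ell/(2\theta)\ge\lambda/(4Q\sqrt r)$. Markov's inequality gives $\mathbb P(\mathrm{TD}_2\le\tau)\le(3eC/Q)^r$, and we choose $Q=3Ce^{625}$. ∎

**Proof of Proposition 4.3.** Let $n=\lfloor600\lambda^2/\tau\rfloor+1$ and $k=2n+2\le C\lambda\sqrt{\log\lambda}$. We use the windows $[j,j+2]$ for $j=2,4,\dots,2n$. We claim that, with probability at least $1-e^{-c\lambda}$, the following hold for all these $j$.

- (a) $Z_k+Z'_k\le6\lambda^k$.
- (b) $H_j+H'_j\le6\kappa\lambda^j$.
- (c) $\sum_{|u|=j}(Z_{k-j}(T_u)-3\lambda^{k-j})_+\le\lambda^k/8$.
- (d) In the two trees together, at most $\lambda^j$ vertices of depth $j+2$ have fewer than $\lambda^{k-j-2}/2$ descendants at depth $k$.
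- (e) Every matching has fewer than $\lambda^j/48$ pairs $(u,u')\in\sigma_j$ with $\mathrm{TD}_2(T_u,T'_{u'})\le\tau$.

Since $k$ is polynomial in $\lambda$, it suffices to bound each failure probability by $e^{-c\lambda}$. Put $\theta=(\lambda-1)/4$.

For (a) and (b), apply Markov's inequality and Lemma A.1, with parameters $\theta$ and $\theta/(2\kappa)$ respectively.

For (c), apply Markov's inequality with
$$\mathbb E(Z_i/\lambda^i-3)_+\le\mathbb Ee^{\theta(Z_i/\lambda^i-3)}\le e^{-\theta}.$$

For (d), let $i\ge1$. The variable $Z_i/\lambda^{i-1}$ is a sum of a Poisson($\lambda$) number of i.i.d. nonnegative terms, each with mean 1 and second moment at most 2. Therefore $\mathbb Ee^{-Z_i/(4\lambda^{i-1})}\le e^{-3\lambda/16}$, and $\mathbb P(Z_i<\lambda^i/2)\le e^{-\lambda/16}$. This also holds for $i=0$. So (d) fails with probability at most $2\lambda^2e^{-\lambda/16}$.

For (e), use Lemmas 3.3 and 4.2 and $\kappa\le2\log\lambda$. The probability that (b) holds and (e) fails is at most $e^{6\kappa\lambda^j}\lambda^{-13\lambda^j}\le\lambda^{-\lambda^j}$. This proves the claim.

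Now assume (a)–(e), and suppose a matching has $|\sigma_k|>\lambda^k/4$. By (c),
$$\lambda^k/4\le3\lambda^{k-j}|\sigma_j|+\lambda^k/8,$$
so $|\sigma_j|\ge\lambda^j/24$. Below a pair $(u,u')\in\sigma_j$, at least $\mathrm{TD}_2(T_u,T'_{u'})$ vertices are dropped in $[j,j+2]$. By (e), the window drops at least $\tau\lambda^j/48$ vertices. By (d), its loss is at least
$$(\tau/48-1)\lambda^j\cdot\lambda^{k-j-2}/2\ge\tau\lambda^{k-2}/100.$$
The $n$ losses sum to more than $6\lambda^k$, contradicting (a) and Lemma 3.2. ∎

In the next two proofs the trees are truncated as in Section 4.2. The truncated law satisfies
$$\lambda-1/\lambda\le\mu\le\lambda,\qquad \operatorname{Var}D\le\lambda,\qquad \mathbb Ee^{|D-\lambda|/\sqrt\lambda}\le C.$$
Let $\ell=\lceil\sqrt\lambda\rceil$, and split $\mathbb Z$ into blocks $I_b=\lfloor\lambda\rfloor+b\ell+\{0,\dots,\ell-1\}$ for $b\in\mathbb Z$. With $\pi_b=Ce^{-|b|}$, the exponential moment gives
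$$\mathbb P(D\in I_b)\le\pi_b,\qquad P_x(1-P_x)\le\pi_b\quad\text{for }x\in I_b.\tag{4}$$

**Proof of Lemma 4.4.** We have $X_x=\sum_{i\le D}(\mathbf 1\{D_i\ge x\}-P_x)$, where the $D_i$ are independent copies of $D$, independent of $D$. This vanishes for $x\le0$. For $x\in I_b$ and $y<x$,
$$\mathbb EX_x^2\le\lambda\pi_b,\qquad \mathbb E(X_x-X_y)^2\le\lambda\,\mathbb P(y\le D<x).\tag{5}$$
Minkowski's inequality gives $(\mathbb E\|X\|_1^2)^{1/2}\le\sum_b\ell\sqrt{\lambda\pi_b}\le C\lambda$.

*Construction.* Put $r=\lfloor(\log\lambda)/100\rfloor$ and $r_b=\lfloor r/(1+b^2)\rfloor$. If $r_b=0$, set $\hat X=0$ on $I_b$. Otherwise split $I_b$ into $r_b$ intervals, each containing at most $2\ell/r_b$ integers. Let $y_i$ be the value of $X$ at the first point of interval $i$, and let $y_0=0$. Put $V=\sum_i|y_i-y_{i-1}|$, and let $V^*$ be the least power of two that is at least $\max\{V,1\}$. On interval $i$, set
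$$\hat X=z_iV^*/r_b,\qquad\text{where } z_i=\lfloor r_by_i/V^*\rfloor.$$

*Error.* Consider a block with $r_b\ge1$. By (5) and Cauchy–Schwarz, replacing $X$ by the values $y_i$ has expected $\ell_1$ error at most $2\ell\sqrt{\lambda\pi_b/r_b}$. Likewise $\mathbb EV\le2\sqrt{\lambda r_b\pi_b}$. Rounding adds at most $\ell V^*/r_b\le\ell(2V+1)/r_b$. Since $r_b\ge r/(2+2b^2)$, the expected error on the block is at most
$$C\lambda\sqrt{(1+b^2)\pi_b/r}+\ell.$$
There are at most $2\sqrt r+1$ such blocks. If $r_b=0$, then $1+b^2>r$, and the same bound holds without the last term. Summing over $b$ gives $C\lambda/\sqrt r$.

*Number of values.* In each block with $r_b\geq1$ we have $\sum_i|z_i-z_{i-1}|\le2r_b$. This allows at most $2^{r_b}\binom{3r_b}{r_b}\le16^{r_b}$ vectors $z$. Since $|X_x|\le2\lambda$, the scale $V^*$ takes at most $2\log\lambda$ values. As $\sum_br_b\le4r$, the number of possible $\hat X$ is at most
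$$16^{4r}(2\log\lambda)^{2\sqrt r+1}\le\lambda^{1/4}.\qquad∎$$

**Proof of Proposition 4.5.** Algorithm 1 matches $\min\{D_u,D_{u'}\}$ children of each pair $(u,u')$. By (2), removing a child of degree $x$ from both sides lowers $W_2$ by exactly $x$. So Steps 1 and 2 together are optimal for $W_2$, and
$$|\sigma_{j+2}|=\sum_{(v,v')\in\sigma_{j+1}}\min\{D_v,D_{v'}\}=\sum_{(u,u')\in\sigma_j}W_2(T_u,T'_{u'}).\tag{6}$$

*A deterministic inequality.* Put $\beta(v)=\sum_xX_x(v)=Z_2(T_v)-\mu D_v$. By (2) and $\sum_{x\ge1}P_x=\mu$,
$$W_2(T_v,T'_{v'})\ge\mu\min\{D_v,D_{v'}\}+\beta(v)-\|X(v)-X(v')\|_1.\tag{7}$$
Write $q(v)=\|X(v)-\hat X(v)\|_1$, and call a child *left over* if Step 1 does not pair it. There are three cases.

- For a pair from Step 1, the norm in (7) is at most $q(v)+q(v')$.
- For a pair from Step 2, it is at most $\|X(v)\|_1+\|X(v')\|_1$.
- For an unmatched child $v$ of $u$, we use $0\ge\beta(v)-\|X(v)\|_1$.

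Thus each left-over child costs at most $\|X(v)\|_1\le R+\|X(v)\|_1^2/R$, where we take $R=\lambda\log\lambda$.

Let $p_\alpha$ be the probability of type $\alpha$, and let $\nu_\alpha(u)$ count the children of $u$ of that type. Put $\Delta(u)=\sum_\alpha|\nu_\alpha(u)-\mu p_\alpha|$. The pair $(u,u')$ has $\sum_\alpha|\nu_\alpha(u)-\nu_\alpha(u')|\le\Delta(u)+\Delta(u')$ left-over children. Define
$$g(T_u)=R\Delta(u)+\sum_{v\text{ child of }u}\Big(q(v)+\frac{\|X(v)\|_1^2}{R}\Big)\ge0.$$
Summing (7) over $\sigma_{j+1}$ and using (6), we obtain
$$|\sigma_{j+3}|\ge\mu|\sigma_{j+2}|+\sum_{(u,u')\in\sigma_j}\Big(\sum_{v\text{ child of }u}\beta(v)-g(T_u)-g(T'_{u'})\Big).\tag{8}$$

*The mean of $g$.* At the root, $\operatorname{Var}\nu_\alpha\le\mu p_\alpha+p_\alpha^2\operatorname{Var}D\le2\lambda p_\alpha$. Each degree has at most $\lambda^{1/4}$ types. By Cauchy–Schwarz and (4),
$$\mathbb E\Delta\le\sqrt{2\lambda}\sum_\alpha\sqrt{p_\alpha}\le\sqrt{2\lambda}\sum_b\sqrt{\ell\lambda^{1/4}\pi_b}\le C\lambda^{7/8}.$$
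With Lemma 4.4, this gives $\bar g:=\mathbb Eg(T)\le C\lambda^2/\sqrt{\log\lambda}$.

*Taking expectations.* Let $n_j=\mathbb E|\sigma_j|$. The set $\sigma_j$ is $\mathcal F_{j+2}$-measurable, and $\mathbb E[\beta(v)\mid\mathcal F_{j+2}]=0$ when $|v|=j+1$. So the terms $\beta(v)$ in (8) contribute zero in expectation.

The terms $g$ need care, because $\sigma_j$ depends on the subtrees at depth $j$. For $j\ge2$, enlarge the sum to all grandchildren of the vertices matched in $\sigma_{j-2}$. This set is $\mathcal F_j$-measurable and has at most $4\lambda^2|\sigma_{j-2}|$ vertices in each tree. Given $\mathcal F_j$, their subtrees have the law of $T$. Hence
$$n_{j+3}\ge\mu n_{j+2}-8\lambda^2\bar g\,n_{j-2}.\tag{9}$$
For $j=0,1$, enlarge the sum to the whole generation instead. Then (9) still holds with the conventions $n_{-2}=\lambda^{-2}$ and $n_{-1}=\lambda^{-1}$.

*Induction.* We have $n_0=1$, $n_1\ge\mu-\sqrt\lambda$ and $n_2=\mathbb EW_2\ge n_1^2$. Thus $n_{i+1}\ge\lambda n_i/2$ for $-2\le i\le1$. Suppose this holds for all $i\le j+1$. Then $n_{j-2}\le16\lambda^{-4}n_{j+2}$, and (9) gives
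$$n_{j+3}\ge\Big(\mu-\frac{128\bar g}{\lambda^2}\Big)n_{j+2}\ge\Big(\lambda-\frac{C}{\sqrt{\log\lambda}}\Big)n_{j+2}\ge\frac\lambda2\,n_{j+2}.$$
This closes the induction and proves the proposition. ∎

### A.3 Omitted proofs from Section 5

**Proof of Theorem 5.1.** Here $W_d$ refers to $GW(\lambda,s,\delta)$, and $w_d$ denotes the value of $\|W_d\|_\psi$ for independent trees. Note that $\gamma(\lambda)\ge1$, since two independent trees are both infinite with positive probability.

*Upper bound for $\delta\ge1$.* Let $u'$ have depth $j<d$ in $T'$. Let $u$ be its ancestor at distance $\delta$ in $T\cup T'$, and let $v$ be the child of $u$ on the path to $u'$. If $u\in T$, put
$$Y(u')=W_{d-j}(T_u\text{ without the branch through }v,\;T'_{u'}).$$
Otherwise put $Y(u')=0$.

Call a matched pair *related* if its first vertex is an ancestor of its second. The pair of roots is related, and the parents of a related pair are related. A pair of children of a related pair $(u,u')$ is related exactly when its first vertex is $v$. So each matching has at most one related pair per depth. Grouping the depth-$d$ pairs by their last related ancestor gives
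$$W_d\le1+\sum_{j<d}\max_{|u'|=j}Y(u').$$

Now sum over $u'$ and apply the Mecke formula for Poisson processes at each of the $j$ steps from $\rho_\delta$ to $u'$. This gives a factor $\lambda^j$ and leaves the families off the path with their original independent laws. When $u\in T$, the two trees defining $Y(u')$ are then independent Poisson($\lambda$) Galton–Watson trees. Therefore
$$\mathbb E\sum_{|u'|=j}\big(e^{Y(u')/w_{d-j}}-1\big)\le\lambda^j.$$
It follows that $\mathbb Ee^{\max Y/w_{d-j}}\le1+\lambda^j$. By Jensen's inequality and the triangle inequality,
$$\|W_d\|_\psi\le2+\sum_{j<d}w_{d-j}\log_2(1+\lambda^j).$$
The right side does not depend on $s$ or $\delta$, and it is $O(\gamma_1^d)$ for every $\gamma_1>\gamma(\lambda)$.

*Lower bound for $\delta\ge1$.* Deleting the branch through $\rho_1$ from $T$ leaves a Poisson($\lambda$) Galton–Watson tree independent of $T'$. Hence $\|W_d\|_\psi\ge w_d$.

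*Upper bound for $\delta=0$.* Let $Z_j^\cap$ count the common vertices of depth $j$. For a common vertex $u$ of depth $j<d$, let $Y(u)$ be the maximum of $\sum W_{d-j-1}(T_v,T'_{v'})$ over matchings of its $T$-children with its $T'$-children that pair no vertex with itself. Grouping pairs by their last ancestor of the form $(u,u)$ gives
$$W_d\le Z_d^\cap+\sum_{j<d}\ \sum_{u\text{ common},\,|u|=j}Y(u).$$

We bound $Y(u)$ by the standard decoupling argument. Color the children of $u$ red or blue independently and uniformly. A pair $v\ne v'$ is colored (red, blue) with probability $1/4$. So $Y(u)$ is at most 4 times the average, over colorings, of $W_{d-j}$ between the red branches of $T_u$ and the blue branches of $T'_u$. By Poisson thinning, these two trees are independent, and they can be embedded in independent Poisson($\lambda$) Galton–Watson trees. Jensen's inequality gives $\|Y(u)\|_\psi\le4w_{d-j}$.

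Given the first $j$ generations, the $Y(u)$ at depth $j$ are i.i.d. With $L=\max\{1,\|Z_j^\cap\|_\psi\}$, this gives
$$\mathbb E\exp\Big(\frac{\sum_uY(u)}{4w_{d-j}L}\Big)\le\mathbb E\,2^{Z_j^\cap/L}\le2.$$
For any $\nu>\max\{1,\lambda s\}$, the common tree is dominated by a Poisson($\nu$) Galton–Watson tree, so Lemma A.1 gives $L=O(\nu^j)$. Thus
$$\|W_d\|_\psi=O\Big(\nu^d+\sum_{j<d}\nu^jw_{d-j}\Big),$$
and the rate is at most $\max\{\lambda s,\gamma(\lambda)\}$.

*Lower bound for $\delta=0$.* First, $\|W_d\|_\psi\ge\mathbb EW_d\ge\mathbb EZ_d^\cap=(\lambda s)^d$. Second, with some probability $p_0>0$, the root has distinct children $v\in T$ and $v'\in T'$. Given the first generation, $T_v$ and $T'_{v'}$ are independent Poisson($\lambda$) Galton–Watson trees, and $W_d\ge W_{d-1}(T_v,T'_{v'})$.

Let $m=\|W_d\|_\psi$, and let $W$ be the depth-$(d-1)$ weight of independent trees. Then $p_0\,\mathbb E(e^{W/m}-1)\le1$. By convexity, $\mathbb E(e^{p_0W/m}-1)\le1$, so $m\ge p_0w_{d-1}$. Hence the rate is also at least $\gamma(\lambda)$. ∎
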